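# Minimal Memory for Direct Data-Driven Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven control aims to reach an optimal policy without a model, yet covariance-based methods for Linear Quadratic Tracking (LQT) keep more numbers than the model contains. This paper determines how much memory an adaptive tracker needs. The plant has $n$ measured states, $m\le n$ inputs and Gaussian noise. The horizon $T$, a stabilizing gain and a conditioning bound are known. References are previewed, have bounded total amplitude, and have frequencies within $T^{-1/4}$ of an arbitrary closed set. We attach to this set an integer $r$, the least degree of a Blaschke product that is small on it. We then construct a controller with regret of order $m\sqrt{nT}$ that keeps $O(n\min\{n,mr\}\log T)$ bits. Conversely, suppose that $n\ge 8m$ and that $T$ exceeds a fixed polynomial in $n$. Then this regret is minimax, and every controller with worst-case regret at most $T^{2/3}$ needs the same memory, up to an absolute constant. In this regime, drifting set points can be tracked in the memory of a feedback gain, whereas references with $mr\ge n$ require the memory of a full model.

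**Keywords:** Linear systems, direct data-driven control, linear quadratic tracking, memory complexity, regret.

## 1 Introduction

A data-driven controller is called indirect if it identifies a model and direct if it does not. This distinction depends on how an algorithm is written, since a direct method may hold a model in other coordinates. Memory gives a criterion that is free of this ambiguity, and it is used in reinforcement learning to define model-free methods (Strehl et al., 2006). A plant with $n$ states and $m$ inputs has $n(n+m)$ parameters, while a feedback gain has $mn$. For $m\ll n$, one can therefore ask whether optimal adaptive control is possible in far less memory than a model occupies.

Indirect methods set the statistical benchmark. For the Linear Quadratic Regulator (LQR), certainty equivalence has $\sqrt T$ regret (Mania et al., 2019). Simchowitz and Foster (2020) proved the bound $\widetilde O(m\sqrt{nT}+n^2)$ and showed that its leading term is optimal. These controllers store the full estimate. The policy gradient method of Cassel and Koren (2021) uses only $O(mn)$ operations per step, but its $\sqrt T$ bound has a larger dependence on the dimension. Tu and Recht (2019) proved dimension gaps of this kind for standard model-free methods. Han et al. (2026) bounded the number of bits *transmitted* from plant to controller in online LQR, which is a different resource from storage.

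Among direct methods, Data-EnablEd Policy Optimization (DeePO) replaces the growing data matrices of De Persis and Tesi (2020) by sample covariances (Zhao et al., 2025). Kang and You (2026) extended it to LQT. They observed that $n$ constant references determine both gains of the optimal tracker, which have $2mn$ entries in total. Their controller nevertheless stores on the order of $n^2$ numbers. It uses them once for learning, and again for propagating the previewed reference through the closed-loop matrix. We ask whether either use can be avoided.

The first can always be avoided under our assumptions, and the second depends on the spectrum of the reference. Each frequency set has an order $r$. For $n\ge8m$ and polynomially long horizons, the least memory compatible with the minimax regret is
$$
\Theta\big(n\min\{n,mr\}\log T\big)\quad\text{bits}.
$$
For set points, $r=1$. For frequency bands that are not too narrow, $r$ is proportional to bandwidth times time constant times $\log T$. The lower bound covers nonlinear, randomized and time-varying controllers with unlimited computation. The upper bound holds at every horizon, and its regret has neither a logarithmic factor nor an $n^2$ term. To our knowledge, this is the first matching characterization of memory in adaptive tracking. It gives a quantitative form to the thesis that a good regulator must model its plant (Conant and Ashby, 1970), and it shows when that thesis fails.

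Several tools are borrowed. Measuring linear systems by metric complexity goes back to Zames (1979). Blaschke products describe the widths of analytic function classes (Fisher and Micchelli, 1980) and generate rational orthonormal bases (Heuberger et al., 2005). Our policy update is that of Hewer (1971). Computing its gain without the Riccati matrix is familiar from large-scale model-based design (Banks and Ito, 1991; Benner et al., 2008). The allocation of samples follows the multilevel idea of Giles (2008).

Section 2 defines regret and memory, and Section 3 compresses the feedforward law. Sections 4 and 5 give the offline and online algorithms. Section 6 states the lower bounds and the main theorem, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation

Norms are Euclidean or spectral unless marked otherwise. The positive constants $C,c$ and the rate $q\in(0,1)$ depend only on the parameter $\kappa$ below, and may change between lines. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

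### 2.1 The model-based LQT problem

Let $1\le m\le n$ and $T\ge2$. The plant is
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,W),
$$
and the stage cost is $(x_t-z_t)^\top Q(x_t-z_t)+u_t^\top Ru_t$. For a stabilizing gain $K$, put
$$
F_K=A+BK,\qquad P_K=Q+K^\top RK+F_K^\top P_KF_K,
$$
$$
R_K=R+B^\top P_KB,\qquad L_k(K)=R_K^{-1}(F_K^kB)^\top Q .
$$

**Assumption 1.** A number $\kappa\ge4$ and a stabilizing gain $K_0$ are known, and
$$
\|A\|,\|B\|\le\kappa,\qquad I\preceq Q,R,W\preceq\kappa I,\qquad P_{K_0}\preceq\kappa I .
$$

The matrices $A,B,W$ are unknown. A star marks quantities at the optimal LQR gain $K_*$. Since $P_*\preceq\kappa I$, we have $\|F_*^k\|^2\le\kappa(1-1/\kappa)^k$. Thus $\kappa$ also bounds the closed-loop time constant.

For a deterministic reference with $\|z_t\|\le1$, let $v_t$ be the bounded solution of $v_t=F_*^\top v_{t+1}+Qz_t$. The optimal input is $K_*x_t+f_t^*$, where
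$$
f_t^*=R_*^{-1}B^\top v_{t+1}=\sum_{k\ge0}L_k^*z_{t+1+k}. \tag{1}
$$
The regret is the expected excess cost over this policy in $T$ steps, with terminal cost $x_T^\top P_*x_T-2v_T^\top x_T$. Completing squares gives
$$
\mathrm{Reg}_T=\mathbb E\sum_{t<T}d_t^\top R_*d_t,\qquad d_t=u_t-K_*x_t-f_t^*. \tag{2}
$$
Without the terminal cost, the excess is at most $\mathrm{Reg}_T+Cn$.

### 2.2 Controllers with finite memory

An *$S$-bit controller* has a state $M_t\in\{0,1\}^S$, with $M_0$ fixed, and acts by
$$
(u_t,M_{t+1})=g_t(M_t,x_t,\varsigma).
$$
The random seed $\varsigma$ is independent of the plant and the noise. The measurable maps $g_t$ may depend on $T,\kappa,Q,R,K_0$, on the reference class, and on the entire reference. Only information carried from one sample to the next is counted.

### 2.3 Reference classes

Let $\Omega$ be a nonempty closed subset of the unit circle. The class $\mathcal Z_T(\Omega)$ consists of the finite sums
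$$
z_t=\operatorname{Re}\sum_i c_i\,\omega_i^t,\qquad c_i\in\mathbb C^n,\quad \sum_i\|c_i\|\le1,\quad |\omega_i|=1,\quad \operatorname{dist}(\omega_i,\Omega)\le T^{-1/4}.
$$
The tolerance lets amplitudes and directions drift. For example, $\Omega=\{1\}$ describes slowly moving set points. Without drift, a set point would test only one direction of the feedforward gain.

We seek the least $S$ that allows the minimax regret over Assumption 1 and $\mathcal Z_T(\Omega)$.

## 3 Reference-Adapted Parameterization of LQT

This section replaces the infinitely many taps in (1) by a number of gains that depends on $\Omega$.

### 3.1 The Order of a Frequency Set

For $|a|<1$, let $b_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$. A Blaschke product of degree $d$ is a product of $d$ such factors. Put $\rho=1-1/\kappa$ and define
$$
r=r(\Omega,T)=\min\Big\{\deg b:\ b\text{ is a Blaschke product},\ \max_{\omega\in\Omega}|b(\rho\omega)|\le 1/T\Big\}. \tag{3}
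$$
One may read $r$ as the order of an approximate exosystem, at the resolution of a plant with time constant $\kappa$.

**Lemma 1.** *We have $1\le r\le\min\{\#\Omega,\lceil\kappa\log T\rceil\}$. If $\Omega$ is a disjoint union of arcs, each of length at least $1/\kappa$, with total length $\lambda$, then*
$$
\frac{\kappa\lambda\log T}{4\pi}\le r\le2\kappa\lambda\lceil\log_2T\rceil .
$$

*Proof.* For the first claim, put a zero at each point of $\rho\Omega$, or take a power of $\zeta$.

For the second, choose at most $2\kappa\lambda$ centers $\omega'$ so that each $\omega\in\Omega$ is within $1/(2\kappa)$ of one of them. Since $|b_{\rho\omega'}(\rho\omega)|\le\kappa|\omega-\omega'|$, zeros of multiplicity $\lceil\log_2T\rceil$ at the points $\rho\omega'$ suffice. Conversely, Jensen's formula gives
$$
\int_0^{2\pi}\log|b_a(\rho e^{\mathrm i\theta})|\,d\theta=2\pi\log\max\{\rho,|a|\}\ge-4\pi/\kappa .
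$$
As $\log|b|\le0$, a minimizer in (3) satisfies $-\lambda\log T\ge-4\pi r/\kappa$. ∎

### 3.2 Compression of the Feedforward Law

**Lemma 2.** *Let $T\ge C$ and $N-1\le\frac32\kappa\log T$. There are orthonormal real sequences $(\varphi_{ik})_{k\ge0}$, $1\le i\le40r$, depending only on $(\Omega,T,\kappa)$, with the following property. For any $L_0,\dots,L_{N-1}\in\mathbb R^{m\times n}$ and $z\in\mathcal Z_T(\Omega)$, set*
$$
H_i=\sum_{k<N}\varphi_{ik}\rho^{-k}L_k,\qquad \xi_{i,t}=\sum_{k\ge0}\varphi_{ik}\rho^kz_{t+1+k}. \tag{4}
$$
*Then $\|\xi_{i,t}\|\le\sqrt\kappa$, and*
$$
\Big\|\sum_iH_i\xi_{i,t}-\sum_{k<N}L_kz_{t+1+k}\Big\|\le\frac1T\sum_{k<N}\|L_k\| .
$$

The signals $\xi_{i,t}$ do not involve the plant. All learned information therefore fits in $K$ and the $H_i$. It remains to learn these matrices without forming anything larger.

## 4 Offline Streaming Policy Optimization for LQT

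The data are $\tau$ samples $\psi_t=(u_t,x_t,x_{t+1})$, generated by
$$
u_t=K_0x_t+e_t,\qquad e_t\overset{\rm iid}{\sim}\mathcal N(0,I_m). \tag{5}
$$
Each sample is read once. Write $s=\tau/n$.

### 4.1 The Streaming Algorithm

Let $\Gamma$ be the stationary covariance of $\psi_t$. Two of its blocks are the covariance $\Lambda$ of $(u_t,x_t)$ and the cross-covariance $X=[B\ \ A]\Lambda$. Assumption 1 gives $cI\preceq\Lambda\preceq\alpha^{-1}I$ for a known $\alpha=\alpha(\kappa)$. The covariance parameterization of DeePO reads
$$
B=X\Lambda^{-1}\begin{bmatrix}I\\0\end{bmatrix},\qquad F_K=X\Lambda^{-1}\begin{bmatrix}K\\I\end{bmatrix}. \tag{6}
$$

We store neither $X$ nor $\Lambda$. A *query* asks for the product of $\Lambda$, $X$ or $X^\top$ with a matrix of $m$ columns. It is answered on a fresh time interval $\mathcal I$, using the corresponding block of
$$
\Gamma_{\mathcal I}=|\mathcal I|^{-1}\sum_{t\in\mathcal I}\psi_t\psi_t^\top .
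$$
Accumulating $\psi_t(\psi_t^\top V)$ takes $O(mn)$ numbers and $O(mn)$ operations per sample.

Set
$$
N=\lceil2\kappa\log s\rceil,\qquad p=\lceil C_1\log s\rceil\ge N,\qquad J=\lceil2\log_2\log_2s\rceil,
$$
with $C_1=C_1(\kappa)$ large. In place of $\Lambda^{-1}V$ we use
$$
\alpha\sum_{i=1}^pZ_i,\qquad Z_1=V,\qquad Z_{i+1}=Z_i-\alpha\Lambda Z_i .
$$
Let $\widetilde B,\widetilde F$ be the resulting versions of (6). Computing $\widetilde B$, or applying $\widetilde F$ or $\widetilde F^\top$ once, is called a *product*. It takes $p$ queries. The query to $X$ or $X^\top$ has index $i=0$, and the query $\Lambda Z_i$ has index $i$.

**Algorithm 1 (streaming policy iteration).** Start from $K=K_0$. For $j=1,\dots,J$:

1. Compute $\widetilde B$. Set $G_0=\widetilde B$ and $Y=0$.
2. For $k=0,\dots,p-1$, add $(\widetilde F^\top)^k(Q+K^\top RK)G_k$ to $Y$. Then overwrite $G_k$ by $G_{k+1}=\widetilde FG_k$.
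3. Compute $\widetilde F^\top Y$. Set $\widetilde R=R+\widetilde B^\top Y$ and $K\leftarrow K-\widetilde R^{-1}\big(RK+(\widetilde F^\top Y)^\top\big)$.

The output is $K$ and the taps $L_k=\widetilde R^{-1}G_k^\top Q$, $k<N$, of the last iteration. We put $L_k=0$ for $k\ge N$.

The taps need not be stored. To obtain the $H_i$ in (4), it suffices to accumulate the sums $\sum_{k<N}\varphi_{ik}\rho^{-k}G_k$.

Intervals of equal length would cost logarithmic factors, so we allocate samples unevenly. A product in round $k$ of Step 2 has *level* $k$, and those in Steps 1 and 3 have level $0$. A query of index $i$ and level $k$ in iteration $j$ receives $\lfloor\tau/(25h)\rfloor$ samples, where
$$
h=\gamma_j(k+1)^3(i+1)^2,\qquad \gamma_j=\begin{cases}J,&j\le J-2,\\1,&j\ge J-1.\end{cases} \tag{7}
$$
An iteration has at most $3(k+1)$ products of level $k$. Hence $\sum1/h\le9(\pi^2/6)^2<25$, and the intervals fit in the data.

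### 4.2 Accuracy of the Streaming Algorithm

**Theorem 1.** *Under Assumption 1 there is $s_0=s_0(\kappa)$ such that the following holds for $s\ge s_0$ and $1\le y\le s^{1/4}$. With probability at least $1-Ce^{-ny}$, the output gain is stabilizing and*
$$
\|K-K_*\|+\sum_{k\ge0}\|L_k-L_k^*\|\le Cy\sqrt{n/\tau}.
$$
*Apart from its output, Algorithm 1 stores $O(mn)$ numbers and uses on average $O(mn)$ operations per sample.*

This is the usual least-squares rate, obtained in the working memory of a feedback gain.

## 5 Online Control with Minimal Memory

### 5.1 Algorithm Design

**Algorithm 2 (finite-memory adaptive tracking).** Let $\tau=\lceil\sqrt{nT}\rceil$. If $s=\tau/n<s_0$, apply $u_t=K_0x_t$ throughout. Otherwise:

1. For $t<\tau$, apply (5) and run Algorithm 1 to obtain $K$ and the $H_i$.
2. For $t\ge\tau$, apply $u_t=Kx_t+\sum_iH_i\xi_{i,t}$.
3. Store every number in fixed point, with range $T^6$ and resolution $T^{-6}$.
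4. Switch permanently to $u_t=K_0x_t$ if a register overflows, if $\widetilde R$ is singular, or if $\|x_t\|$ or $\|e_t\|$ exceeds $T$.

If $mr>n$, compression saves nothing. In that case the controller stores $\Gamma_{[0,\tau)}$ instead. At each later time it runs Algorithm 1 with all queries answered by this matrix, and applies the uncompressed taps.

### 5.2 Regret and Memory Analysis

**Theorem 2.** *There is $C_\star=C_\star(\kappa)$ such that, under Assumption 1, for every $T\ge2$, every $\Omega$ and every $z\in\mathcal Z_T(\Omega)$, Algorithm 2 satisfies*
$$
\mathrm{Reg}_T\le C_\star m\sqrt{nT}
$$
*and uses $O(n\min\{n,mr\}\log T)$ bits. If $mr\le n$, it takes on average $O(mnr)$ operations per sample, apart from the reference filtering in (4).*

*Without compression, the same regret holds for all references with $\|z_t\|\le1$, using $O(n\min\{n,m\kappa\log T\}\log T)$ bits.*

## 6 Fundamental Limits

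We first confirm that the regret in Theorem 2 is optimal. The rate is that of Simchowitz and Foster (2020). We include a short proof for the present class. It uses a plant with weak control authority, as in Cassel et al. (2020).

**Lemma 3.** *Let $n\ge8m$, $T\ge25n$, $Q=I$, $R=I$, $K_0=0$ and $z\equiv0$. Every controller, even with unlimited memory, has $\mathrm{Reg}_T\ge c_1m\sqrt{nT}$ on some plant satisfying Assumption 1. The constant $c_1>0$ is absolute.*

The memory is optimal as well, even for a much weaker regret target.

**Theorem 3.** *There are absolute constants $c_0,c_2>0$ such that the following holds for every $\Omega$, whenever $n\ge8m$ and $T\ge Cn^{c_0}$. Let $Q=I$, $R=I$ and $K_0=0$. There is one reference $z\in\mathcal Z_T(\Omega)$ such that any $S$-bit controller with $\mathrm{Reg}_T\le T^{2/3}$ on all plants satisfying Assumption 1 has*
$$
S\ge c_2\,n\min\{n,mr\}\log T .
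$$

The proof places plant poles near well-separated frequencies of $\Omega$. Over a short window, the inputs of a good controller then reveal many plant parameters. The measurements in that window say almost nothing about these parameters. Hence the information was already in memory, apart from a small amount that can be hidden in the plant state. The proof gives $c_0=500$, which is not optimized.

Let $S_\star(\Omega,T)$ be the least $S$ with the following property. For all admissible $(Q,R,K_0)$, some $S$-bit controller guarantees $\mathrm{Reg}_T\le C_\star m\sqrt{nT}$ over Assumption 1 and $\mathcal Z_T(\Omega)$.

**Theorem 4 (memory law).** *For every nonempty closed $\Omega$, if $n\ge8m$ and $T\ge Cn^{c_0}$, then*
$$
S_\star(\Omega,T)=\Theta\big(n\min\{n,\,m\,r(\Omega,T)\}\log T\big).
$$

*Proof.* In this range $C_\star m\sqrt{nT}\le T^{2/3}$. Combine Theorems 2 and 3. ∎

Under the same conditions, Lemma 1 gives the following cases. The last row uses Theorem 3 for the whole circle and the second part of Theorem 2.

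| References | Order of $r$ | Order of the least memory, in bits |
|---|---|---|
| Drifting set points | $1$ | $mn\log T$ |
| Bands of width at least $1/\kappa$ and total width $\lambda$ | $\kappa\lambda\log T$ | $n\min\{n,m\kappa\lambda\log T\}\log T$ |
| All references bounded by one | $\kappa\log T$ | $n\min\{n,m\kappa\log T\}\log T$ |

**Remark 1.** The two gains in the formulation of Kang and You (2026) have $2mn$ entries, whatever the reference. Theorem 4 shows that this count does not measure the complexity of tracking. When $mr\ge n$, storage of the order of their covariance matrices cannot be avoided by any method. When $mr\ll n$, it can be reduced by a factor of order $n/(mr)$ while retaining the minimax regret rate.

## 7 Conclusion

For $n\ge8m$ and polynomially long horizons, the reference spectrum determines the memory of regret-optimal LQT up to an absolute constant. Learning adds only a constant factor to the memory needed to hold the policy.

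The analysis assumes full state measurement, Gaussian noise, and a known horizon, conditioning bound and stabilizing gain. The dependence of the regret on $\kappa$ is not optimized. The exact memory at short horizons, and under output feedback, is left open.

## Appendix A. Proof of Lemma 2

Let $b$ attain (3). The Schwarz–Pick inequality gives $|b'|\le\kappa$ on $|\zeta|\le\rho$. Hence, at every allowed frequency $\omega$,
$$
|b(\rho\omega)|\le T^{-1}+\kappa T^{-1/4}\le T^{-1/5}.
$$
The Blaschke product $\tilde b(\zeta)=\big(b(\zeta)\overline{b(\bar\zeta)}\big)^{20}$ has real coefficients and degree $40r$. It satisfies $|\tilde b(\rho\omega)|\le T^{-4}$ at these frequencies.

Let $\mathcal H^2$ be the Hardy space of the disc. The space $\mathcal H^2\ominus\tilde b\mathcal H^2$ has dimension $40r$ and is closed under conjugation of coefficients. It therefore has an orthonormal basis $\varphi_i(\zeta)=\sum_k\varphi_{ik}\zeta^k$ with real coefficients. Cauchy–Schwarz gives $\|\xi_{i,t}\|\le(1-\rho^2)^{-1/2}\le\sqrt\kappa$.

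Fix complex unit vectors $a,a'$, and let $f(\zeta)=\sum_{k<N}(a^*L_ka')\rho^{-k}\zeta^k$. Since $\log(1/\rho)\le4/(3\kappa)$, we have $\rho^{-k}\le T^2$ for $k<N$. So $\|f\|_{\mathcal H^2}\le T^2\sum_k\|L_k\|$. Orthogonal projection gives
$$
f=\sum_i(a^*H_ia')\varphi_i+\tilde bg,\qquad \|g\|_{\mathcal H^2}\le\|f\|_{\mathcal H^2}.
$$
Using $|g(\rho\omega)|\le\sqrt\kappa\|g\|_{\mathcal H^2}$, we obtain
$$
\Big\|\sum_kL_k\omega^k-\sum_iH_i\varphi_i(\rho\omega)\Big\|\le\sqrt\kappa\,T^{-2}\sum_k\|L_k\| .
$$
Apply this to each sinusoid in $z$, take real parts, and sum. ∎

## Appendix B. Proof of Theorem 1

Throughout, $s_0$ is enlarged as needed.

### B.1 Inexact policy iteration

For stabilizing $K$, let $\Phi(K)$ be the least $\phi\ge0$ with $P_K\preceq(1+\phi)P_*$. Put $\mathcal K=\{K:\Phi(K)\le\kappa\}$, so that $K_0\in\mathcal K$.

On $\mathcal K$ we have $I\preceq P_K\preceq2\kappa^2I$, $\|K\|\le C$ and $F_K^\top P_KF_K\preceq P_K-I$. Thus $F_K$ is a uniform strict contraction in the norm defined by $P_K$. For $\|F-F_K\|\le c$, it follows that
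$$
\|F^k\|\le Cq^k,\qquad\|F^k-F_K^k\|\le Cq^k\|F-F_K\|. \tag{8}
$$
In particular, moving a gain of $\mathcal K$ by $\delta\le c$ preserves stability. It changes $P_K$, and the taps summed in norm, by at most $C\delta$.

Hewer's update is $\mathcal T(K)=K-R_K^{-1}(RK+B^\top P_KF_K)$.

**Lemma 4.** *Let $K\in\mathcal K$ and $\|K'-\mathcal T(K)\|\le\delta\le c$. Then $K'\in\mathcal K$, and*
$$
\Phi(K')\le(1-1/\kappa)\Phi(K)+C\delta,\qquad\Phi(K')\le C_2\big(\Phi(K)^2+\delta^2\big), \tag{9}
$$
*where $C_2=C_2(\kappa)$. Moreover, $\|K-K_*\|+\sum_k\|L_k(K)-L_k^*\|\le C\sqrt{\Phi(K)}$.*

*Proof.* The gain $K^\circ=\mathcal T(K)$ minimizes, in the semidefinite order,
$$
\mathcal R(U)=Q+U^\top RU+(A+BU)^\top P_K(A+BU).
$$
Since $\mathcal R(K^\circ)\preceq\mathcal R(K)=P_K$, it is stabilizing and $P_{K^\circ}\preceq P_K$. Therefore
$$
P_{K^\circ}\preceq\mathcal R(K^\circ)\preceq\mathcal R(K_*)=P_*+F_*^\top(P_K-P_*)F_* .
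$$
Also $F_*^\top P_*F_*\preceq(1-1/\kappa)P_*$. With (8), this proves the first inequality in (9) and shows $K'\in\mathcal K$.

Next, use the identities
$$
P_K-P_*=\sum_{k\ge0}(F_K^\top)^k(K-K_*)^\top R_*(K-K_*)F_K^k,
$$
$$
\mathcal T(K)-K_*=-R_K^{-1}B^\top(P_K-P_*)F_* .
$$
The first gives $c\|K-K_*\|^2\le\Phi(K)\le C\|K-K_*\|^2$ on $\mathcal K$. The second gives $\|K'-K_*\|\le C\Phi(K)+\delta$. Together they prove the second inequality in (9). The bound on the taps follows from (8) when $\|K-K_*\|\le c$, and from boundedness otherwise. ∎

### B.2 Accuracy of the queries

Let $\varepsilon$ be the maximum of $\|\Gamma_{\mathcal I}-\Gamma\|/h$ over all queries.

**Lemma 5.** *For $y\ge1$, we have $\mathbb P(\varepsilon>Cy/\sqrt s)\le Ce^{-ny}$. In particular, $\mathbb E\varepsilon^2\le C/s$.*

*Proof.* Fix an interval with $|\mathcal I|\ge n$ and a unit vector $a$. The impulse response from $(e,w)$ to $\psi$ has summed norm at most $C$. Hence the centered Gaussian vector $(a^\top\psi_t)_{t\in\mathcal I}$ has covariance at most $CI$. Also $\|\mathbb E\psi_t\psi_t^\top-\Gamma\|\le Cq^t$.

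For independent standard Gaussians $g_i$ and weights $\lambda_i\ge0$, Laurent and Massart (2000, Lemma 1) give
$$
\mathbb P\Big(\Big|\sum_i\lambda_i(g_i^2-1)\Big|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\Big)\le2e^{-x}.
$$
Apply this with $x=ny+3n\log9$, and take a union bound over a $1/4$-net of at most $9^{3n}$ unit vectors. This yields
$$
\mathbb P\big(\|\Gamma_{\mathcal I}-\Gamma\|>Cy\sqrt{n/|\mathcal I|}\big)\le2e^{-ny}. \tag{10}
$$
Since $h\le Jp^5$, every interval has $|\mathcal I|\ge\tau/(50h)\ge n$. Use (10) with $y\sqrt h$ in place of $y$. The failure probabilities sum to at most
$$
2e^{-ny}\sum e^{1-\sqrt h}\le Ce^{-ny}\sum 1/h\le Ce^{-ny}.\qquad∎
$$

These bounds are in operator norm on deterministic intervals. They therefore apply to queries that depend on earlier data.

### B.3 Propagation of errors

A *perturbation* is a matrix added to an answer or to a stored intermediate matrix. The *exact run* of an iteration answers all queries with $\Gamma$.

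**Lemma 6.** *Start an iteration at $K\in\mathcal K$.*

1. *In the exact run, a query of level $k$ and index $i$ has an argument of norm at most $Cq^{k+i}$.*
2. *If the perturbations preceding a query have total norm $\delta$, its argument changes by at most $C\delta$.*
3. *If all perturbations have total norm $\delta\le c$, the new gain $K^+$ and the taps satisfy*
$$
\|K^+-\mathcal T(K)\|+\sum_{k<N}\|L_k-L_k(K)\|\le C(\delta+1/s).
$$

*Proof.* The exact run replaces $[B\ \ A]$ by $[B\ \ A]\big(I-(I-\alpha\Lambda)^p\big)$. For $C_1$ large, the difference is at most $C/s$, so (8) applies to $\widetilde F$. The input of a level-$k$ product thus has norm at most $Cq^k$. Part 1 follows from $\|(I-\alpha\Lambda)^i\|\le q^i$. Since
$$
P_KB=\sum_{k\ge0}(F_K^\top)^k(Q+K^\top RK)F_K^kB,
$$
the exact run also satisfies
$$
\sum_{k<p}\|G_k-F_K^kB\|+\|Y-P_KB\|+\|\widetilde F^\top Y-F_K^\top P_KB\|\le C/s. \tag{11}
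$$

For fixed $K$, everything computed before $\widetilde R$ is affine in the perturbations. It therefore suffices to follow a single perturbation, of norm $\eta$.

- Inside a product, it changes the remaining arguments and the result by at most $C\eta$, because the powers of $I-\alpha\Lambda$ are summable.
- A change of norm $\eta$ in $G_k$ changes $G_{k+l}$ by at most $Cq^l\eta$. The same bound holds for every matrix formed while computing the corresponding term of $Y$.
- A change inside one term of $Y$ affects no other term, and is amplified by at most $C$.

Summing proves Part 2, and shows that (11) holds with right side $C(\delta+1/s)$. Then $\widetilde R$ is within $C(\delta+1/s)$ of $R_K\succeq I$, and Part 3 follows. ∎

### B.4 Completion of the proof

Assume $\varepsilon\le Cs^{-1/4}$. For later use, allow further perturbations of total norm $1/s$, which will account for rounding.

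Consider iteration $j$, started in $\mathcal K$. A query with argument $V$ has sampling error at most $h\varepsilon\|V\|$. Let $\delta$ be the total perturbation in the iteration. Parts 1 and 2 of Lemma 6 give
$$
\delta\le\frac1s+C\varepsilon\sum h\,(q^{k+i}+\delta)\le\frac1s+C\gamma_j\varepsilon+\frac\delta2 .
$$
Here we used (7) and the fact that $\sum h$ is polylogarithmic in $s$. Thus $\delta\le C(\gamma_j\varepsilon+1/s)$. By Part 3 and Lemma 4, all iterates stay in $\mathcal K$.

Let $\bar\delta=C(J\varepsilon+1/s)$ bound the update errors. The first inequality in (9) gives $2C_2\Phi\le1/2$ after at most $C$ iterations. From then on, the second gives
$$
2C_2\Phi^+\le\max\{(2C_2\Phi)^2,\ 4C_2^2\bar\delta^2\}.
$$
Hence $\Phi\le C\bar\delta^2$ after $J-2$ iterations.

The last two iterations have $\gamma_j=1$. Since $J^2\varepsilon\le1$, we have $\bar\delta^2\le C(\varepsilon+1/s)$. So both of the last two iterates satisfy $\Phi\le C(\varepsilon+1/s)^2$. The choice of $N$ gives $\sum_{k\ge N}\|L_k^*\|\le C/s$. Lemmas 4 and 6 now yield
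$$
K\in\mathcal K,\qquad\|K-K_*\|+\sum_{k\ge0}\|L_k-L_k^*\|\le C(\varepsilon+1/s). \tag{12}
$$
Lemma 5 turns this into the stated probability bound.

At any time, the algorithm holds an absolute number of matrices with $O(mn)$ entries. The work between two queries is $O(n^2m)$, even for dense $Q$. There are $O(Jp^3)$ queries, which is at most $s$. The total work is therefore $O(mn\tau)$. ∎

## Appendix C. Proof of Theorem 2

Under (5), or under $u_t=K_0x_t$, the state is centered with covariance at most $CI$. The matrix $K_0-K_*$ has $m$ rows and norm at most $C$. Each such step thus adds at most $Cm$ to (2). If $s<s_0$, then $T\le s_0^2n$ and the regret is at most $CmT\le Cm\sqrt{nT}$.

Assume now $s\ge s_0$. Then $n\le T\le ns^2$ and $s\le2\sqrt T$, so Lemma 2 applies. Consider first $mr\le n$.

**Rounding.** Let $\mathcal E$ be the event that $\varepsilon\le Cs^{-1/4}$ and that $\|x_t\|,\|e_t\|\le T$ during exploration. On $\mathcal E$, induction along the computation with Lemma 6 shows that query arguments are at most $C$ and registers are at most $CT^3$. There are $O(T)$ updates in Algorithm 1, each with rounding error at most $CnT\cdot T^{-6}$. Their total is below $1/s$. Hence (12) holds, and the safeguard does not act during exploration.

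Rounding in the compressed sums changes the feedforward input by at most $CrNnT^{-6}\le1/T$. By Lemma 2, both the feedback error and the feedforward error are then at most
$$
\epsilon=C(\varepsilon+1/s),\qquad\text{where}\quad\mathbb E\epsilon^2\le C/s .
$$

**Regret without the safeguard.** Condition on exploration data in $\mathcal E$, and disable the safeguard afterwards. For $t\ge\tau$, the state is Gaussian with covariance at most $CI$. Its mean has norm at most $C(1+q^{t-\tau}\|x_\tau\|)$. Because $K-K_*$ has $m$ rows, the conditional regret after time $\tau$ is at most $C\epsilon^2(mT+\|x_\tau\|^2)$.

On $\mathcal E$ we have $\epsilon\le C$, and $\mathbb E\|x_\tau\|^2\le Cn$. Including exploration, the expected contribution is at most
$$
C(m\tau+mT/s+n)\le Cm\sqrt{nT}.
$$

**Exceptional events.** By Lemma 5 and Gaussian tails, the probability that $\mathcal E$ fails or the safeguard acts is at most
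$$
\pi_0=Ce^{-ns^{1/4}}+CTe^{-cT}.
$$
Before a switch, states and inputs are bounded by a fixed power of $T$. After it, the loop is stable. The random sum in (2) therefore has second moment at most $T^{O(1)}$. By Cauchy–Schwarz, the exceptional events contribute at most $T^{O(1)}\sqrt{\pi_0}$. This is at most $C$, since $T\le ns^2$.

**Resources.** The controller stores $O(mnr)$ numbers of $O(\log T)$ bits each. Forming the $H_i$ costs $O(rNmn+rn^2m)=O(mnr\tau)$ operations, and each later input costs $O(mnr)$.

If $mr>n$, the stored covariance takes $O(n^2\log T)$ bits. The proof of (12) applies with $\varepsilon=\|\Gamma_{[0,\tau)}-\Gamma\|$, whose tail is given by (10). The rest of the argument is unchanged.

Finally, the class $\mathcal Z_T(\Omega)$ entered only through Lemma 2. For general bounded references, store the $N=O(\kappa\log T)$ taps or the covariance, whichever is smaller. ∎

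## Appendix D. Proofs in Section 6

All plants here have $W=I$. State coordinates that are not listed are pure noise. Every mutual information $\mathsf I$ is conditional on the seed.

### D.1 Two information bounds

The first bound is a volumetric Fano inequality, in the manner of Duchi and Wainwright (2013).

**Lemma 7.** *Let $\Delta$ be uniform on $\{\Delta\in\mathbb R^{a\times d}:\|\Delta\|\le\beta\}$, with $d\le a$. Suppose that an estimate based on an observation $\mathcal O$ and the seed has $\|\widehat\Delta-\Delta\|_F\le\gamma\beta\sqrt d$ with probability at least $1/2$. Then, for an absolute constant $C_0$,*
$$
\mathsf I(\Delta;\mathcal O)\ge\frac{ad}2\log\frac1{C_0\gamma}-\log2 .
$$

*Proof.* An $a\times d$ matrix with independent uniform entries in $[-1,1]$ has norm at most $C'\sqrt a$ with probability at least $1/2$, for an absolute $C'$ (Vershynin, 2018, Theorem 4.4.5). The support of $\Delta$ thus has volume at least $\frac12\big(2\beta/(C'\sqrt a)\big)^{ad}$.

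A Frobenius ball of radius $\gamma\beta\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\gamma\beta/\sqrt a)^{ad}$. An estimate independent of $\Delta$ therefore succeeds with probability at most $(C_0\gamma)^{ad}$. Apply the data-processing inequality to the indicator of success. ∎

For the second bound, write $x_{t+1}=\mu_t+w_t$. Let $\mathcal U$ be any variables available by time $t$, and let $\bar\mu_t$ be a function of $\mathcal U$ and the seed. Comparing the law of $x_{t+1}$ with $\mathcal N(\bar\mu_t,I)$, and using convexity of relative entropy, gives
$$
\mathsf I(\Delta;x_{t+1}\mid\mathcal U)\le\tfrac12\mathbb E\|\mu_t-\bar\mu_t\|^2. \tag{13}
$$

### D.2 Proof of Lemma 3

Let $\nu=\lfloor n/3\rfloor$ and $\beta=(n/T)^{1/4}$. Draw $\Delta\in\mathbb R^{\nu\times m}$ as in Lemma 7. With noise omitted, consider the plant
$$
y^+=\chi+\Delta u,\qquad \tilde y^+=(I-\Delta^\top\Delta)^{1/2}u,\qquad\chi^+=0,
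$$
where $y,\chi\in\mathbb R^\nu$ and $\tilde y\in\mathbb R^m$. It has $\|A\|=\|B\|=1$ and $P_0\preceq2I$. Moreover, $R_*=2I$ and $K_*x=-\frac12\Delta^\top\chi$.

Suppose that the regret, averaged over $\Delta$, is at most $\gamma^2m\beta^2T$ with $\gamma\le1$. Then $\sum_t\mathbb E\|u_t\|^2\le2m\beta^2T$. The matrix $B$ is within $\sqrt2\beta$ of its value at $\Delta=0$. By (13), the whole trajectory carries information at most $2m\beta^4T=2mn$ about $\Delta$.

The vectors $\chi_1,\dots,\chi_{T-1}$ are independent standard Gaussians. The least singular value of their matrix is at least $\sqrt{T-1}-\sqrt\nu-2\ge\sqrt T/2$, with probability at least $1-e^{-2}$ (Davidson and Szarek, 2001, Theorem II.13). By Markov's inequality, $\sum_t\|d_t\|^2\le2\gamma^2m\beta^2T$ with probability at least $3/4$.

On both events, regressing $-2u_t$ on $\chi_t$ recovers $\Delta$ within $6\gamma\beta\sqrt m$ in Frobenius norm. Lemma 7 gives
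$$
\frac{\nu m}2\log\frac1{6C_0\gamma}-\log2\le2mn .
$$
So $\gamma$ is bounded below by an absolute constant. Since $m\beta^2T=m\sqrt{nT}$, the claim follows. ∎

### D.3 Proof of Theorem 3

Assume $T\ge Cn^{500}$.

**Step 1: separated frequencies.** Put $\delta=T^{-1/100}$. Let $r_0$ be the least degree in (3) when $1/T$ is replaced by $\delta$. Taking a hundredth power shows $r\le100r_0$. Set
$$
\ell=\min\{r_0,\lfloor n/(8m)\rfloor\},\qquad\nu=\lfloor n/4\rfloor .
$$
Then $m\ell\ge\min\{n,mr\}/100$ and $\nu\ge n/8$.

Choose Fekete points $\omega_1,\dots,\omega_\ell\in\Omega$, that is, maximizers of $\prod_{i<j}|b_{\rho\omega_j}(\rho\omega_i)|$. The maximum is positive because $\#\Omega\ge r_0$. Let $b^{(i)}=\prod_{j\ne i}b_{\rho\omega_j}$. Maximality in the $i$th point, together with $\ell-1<r_0$, gives
$$
|b^{(i)}(\rho\omega_i)|=\max_{\omega\in\Omega}|b^{(i)}(\rho\omega)|>\delta .
$$

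The matrix $\mathsf G_{ij}=(1-\rho^2\omega_i\bar\omega_j)^{-1}$ is the Gram matrix of the reproducing kernels $k_j(\zeta)=(1-\rho\bar\omega_j\zeta)^{-1}$ of $\mathcal H^2$. Pairing $f=\sum_j\alpha_jk_j$ with the unit vector $b^{(i)}$ gives $\delta|\alpha_i|\le\|f\|_{\mathcal H^2}$. Hence $\mathsf G\succeq(\delta^2/\ell)I$.

Let $D=\lceil n^2T^{1/4}\rceil$. At least $n^2/\pi-1>2\nu\ell+2$ of the $D$th roots of unity lie within $T^{-1/4}$ of each $\omega_i$. Choose such roots $\omega_{il}$, for $i\le\ell$ and $l\le\nu$, greedily so that they and their conjugates are $2\nu\ell$ distinct points. Put
$$
\mathsf G^{(l)}_{ij}=(1-\rho^2\omega_{il}\bar\omega_j)^{-1}.
$$
Since $\|\mathsf G^{(l)}-\mathsf G\|\le\ell\kappa^2T^{-1/4}\le\delta^2/(2\ell)$, we obtain
$$
\|(\mathsf G^{(l)})^{-1}\|\le2\ell/\delta^2. \tag{14}
$$

**Step 2: the plants.** Identify complex state coordinates with pairs of real ones. Let $\Delta=[\Delta_1\cdots\Delta_\ell]\in\mathbb C^{\nu\times m\ell}$. Draw the real $2\nu\times m\ell$ matrix $[\operatorname{Re}\Delta;\operatorname{Im}\Delta]$ as in Lemma 7, with $\beta=(nD)^{-1/2}$. Then $\|\Delta\|\le2\beta\le1$. With noise omitted, the plant is
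$$
(a^j)^+=\rho^2\omega_ja^j+\ell^{-1/2}u\quad(j\le\ell),\qquad y^+=\Delta a,\qquad\tilde y^+=(I-\Delta^*\Delta)^{1/2}a .
$$
Here $a=(a^1,\dots,a^\ell)$ with $a^j\in\mathbb C^m$, and $u$ is real. The plant uses $4m\ell+2\nu\le n$ real coordinates.

The map $a\mapsto(y^+,\tilde y^+)$ is an isometry. Hence $\|A\|\le\sqrt2$, $\|B\|=1$ and $\|P_0\|=2/(1-\rho^4)\le\kappa$, so Assumption 1 holds. For the same reason, the Riccati equation reduces to that of the $a$-subsystem with state weight $2I$. Thus $K_*$ acts only on $a$, and neither $K_*$ nor $R_*$ depends on $\Delta$.

For $|\omega|=1$, define
$$
\Xi(\omega)=I+\omega K_*(I-\omega F_*)^{-1}B .
$$
This matrix is also independent of $\Delta$. Its inverse is $I-\omega K_*(I-\omega A)^{-1}B$, which has norm at most $C$.

**Step 3: the reference.** Let $\mathbf e_l$ be the coordinate vectors of $\mathbb C^\nu$. The only nonzero component of the reference is
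$$
z^y_t=n^{-2}\sum_{i,l}\mathbf e_l\,\omega_{il}^t .
$$
Its total amplitude is $\sqrt2\,\nu\ell/n^2\le1$, so $z\in\mathcal Z_T(\Omega)$.

To compute (1), fix $v\in\mathbb R^m$. Put $\eta_0=v$ and $\eta_k=K_*F_*^{k-1}Bv$ for $k\ge1$, so that $\sum_k\omega^k\eta_k=\Xi(\omega)v$. The $a$-component $a_k$ of $F_*^kBv$ has blocks
$$
a_k^j=\ell^{-1/2}\sum_{k'\le k}(\rho^2\omega_j)^{k-k'}\eta_{k'} .
$$
The $y$-component of $F_*^{k+1}Bv$ is $\Delta a_k$, and that of $Bv$ is zero. Hence
$$
v^\top R_*f_t^*=\sum_{k\ge0}\operatorname{Re}\big[(\Delta a_k)^*z^y_{t+2+k}\big].
$$
Summing the convolution gives $f_t^*=\operatorname{Re}\sum_{i,l}\omega_{il}^t\,\phi_{il}$, where
$$
\phi_{il}=\frac{\omega_{il}^2}{n^2\sqrt\ell}\,R_*^{-1}\Xi(\omega_{il})^\top\sum_j\mathsf G^{(l)}_{ij}\Delta_j^*\mathbf e_l . \tag{15}
$$

**Step 4: decoding from a window.** Let $\mathcal W=\{t_0,\dots,t_0+D-1\}$. Orthogonality of the roots of unity gives $\phi_{il}=\frac2D\sum_{t\in\mathcal W}\bar\omega_{il}^{\,t}f_t^*$. Replace $f_t^*$ in this formula by $u_t-K_*x_t=f_t^*+d_t$, and solve (15) for $\Delta$. By Bessel's inequality and (14), the resulting estimate satisfies
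$$
\|\widehat\Delta-\Delta\|_F\le\frac{Cn^2\ell^{3/2}}{\delta^2}\Big(\frac1D\sum_{t\in\mathcal W}\|d_t\|^2\Big)^{1/2}. \tag{16}
$$
The controller can be replayed through the window. So $\widehat\Delta$ is a function of the seed and of
$$
\mathcal O=(x_{t_0},M_{t_0},x_{t_0+1},\dots,x_{t_0+D-1}).
$$

**Step 5: choosing the window.** Expectations now include the prior. By hypothesis, $\sum_{t<T}\mathbb E\|d_t\|^2\le T^{2/3}$. The state obeys
$$
x_{t+1}=F_*x_t+B(f_t^*+d_t)+w_t,
$$
so Young's inequality gives $\sum_{t<T}\mathbb E\|x_t\|^2\le CnT$.

Average over $0\le t_0\le T-D$, noting that $D\le T/2$. Three applications of Markov's inequality give a deterministic $t_0$ with
$$
\frac1D\sum_{t\in\mathcal W}\mathbb E\|d_t\|^2\le8T^{-1/3},\qquad\sum_{t\in\mathcal W}\mathbb E\|x_t\|^2\le CnD,\qquad\mathbb E\|x_{t_0}\|^2\le Cn .
$$
By (16), with probability at least $1/2$,
$$
\|\widehat\Delta-\Delta\|_F/\beta\le Cn^5T^{\frac1{50}+\frac18-\frac16}\le Cn^5T^{-1/50}\le T^{-1/100}/C_0 .
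$$
Lemma 7 therefore yields
$$
\mathsf I(\Delta;\mathcal O)\ge\frac{\nu m\ell}{100}\log T-\log2. \tag{17}
$$

**Step 6: locating the information.** Expand $\mathsf I(\Delta;\mathcal O)$ by the chain rule, in the order in which $\mathcal O$ is listed.

- The state $x_{t_0}$ contributes at most $\frac12\mathbb E\|x_{t_0}\|^2\le Cn$, by (13) with $\bar\mu=0$.
- The memory $M_{t_0}$ contributes at most $S\log2$.
- For the later states, let $\bar\mu_t$ be the prediction of the plant with $\Delta=0$. The two state matrices differ by at most $\sqrt2\|\Delta\|\le\sqrt8\beta$. By (13), these states contribute at most $4\beta^2\cdot CnD\le C$ in total.

Comparing with (17),
$$
S\log2\ge\frac{nm\ell}{800}\log T-Cn\ge\frac{nm\ell}{1600}\log T,
$$
where the last step uses $T\ge C$. Since $m\ell\ge\min\{n,mr\}/100$, the theorem follows. ∎
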